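# Conformal Prediction with Labels Imputed by Others: Optimal Padding and Efficient Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain imputation (UI) replaces a corrupted label by a prediction made from privileged information (PI) plus a resampled residual. Since PI is often confidential, the party who imputes need not be the party who calibrates. We ask what coverage of the true label can be certified from the completed file alone, without the PI, the imputer, or the corruption indicators. We show that running conformal prediction at level $\alpha/2$ and padding the output by its largest diameter gives coverage $1-\alpha$ in finite samples, however inaccurate the imputer is. For intervals of constant width this triples the radius, and neither constant can be improved. For labels with $k$ separately imputed items, the factor 2 is unchanged if the items share their PI, and the optimal factor is $\sqrt k/2+O(1)$ if they do not. We also give a data-driven radius that adapts to the tail of the scores. For tails $\exp(-t^\gamma)$ and $\alpha\to0$, it attains the optimal inflation factor, which is the root of $c^\gamma+(c-2)_+^\gamma=2$. Finally, if the PI adds no information about the label, conditional-density scores need no padding, whatever the imputer.

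## 1 Introduction

Conformal prediction (CP) (Vovk et al., 2005) turns a fitted model into prediction sets with a guaranteed coverage rate. The guarantee concerns labels of the same kind as those in the calibration file. When some of these labels were filled in by an imputation procedure, the sets may cover imputed labels and miss true ones.

Feldman, Bates and Romano (2025) proposed *uncertain imputation* (UI) for this situation. UI predicts a corrupted label from the features and from *privileged information* (PI), which is unavailable at test time. It then adds the residual of a clean sample with the same PI. They prove validity under an additive model, an independence condition on the error of the imputer, and a shape condition on the label density.

To see what can happen without such conditions, consider a group of records whose labels are all imputed. Suppose that the prediction error $Y-\hat f(X)$ equals $-1$ for 90% of them and $3$ for the rest, and that the imputer explains exactly half of this error. The imputed error is then the average of two independent errors, so it lies in $[-1,1]$ with probability 99%. The true coverage of that interval is 90%, and it stays at 90% until the radius is tripled.

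A curator who holds the PI could detect this failure. However, the privacy concerns that remove the PI at test time may also remove it from the released data. An outside analyst then sees only features and completed labels. This is the usual position of someone working with a survey file completed by hot deck (Andridge and Little, 2010). What coverage can such an analyst certify, and at what cost in length?

### 1.1 Our contribution

First, we give a repair that assumes nothing about the imputer or the label distribution: halve $\alpha$ and pad the set by its largest diameter (Theorem 2). Both constants are optimal, even against an oracle who knows the true distribution (Theorem 3).

Second, we replace worst-case padding by a radius computed from the empirical tail of the scores. It is valid in finite samples. For every score distribution, its population version is optimal among monotone rules up to a constant factor in $\alpha$ (Theorem 4). For tails $\exp(-t^\gamma)$ we obtain the exact limiting inflation factor, with a lower bound against all radius rules (Corollary 1).

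Third, for vector labels imputed item by item, we determine the optimal factor in $\alpha$. It is exactly 2 for shared PI, and we find it to within an additive 1 for item-specific PI (Theorem 5).

Lastly, we identify when no repair is needed. If the PI explains only the corruption, density level sets are valid for every imputer (Theorem 1). For finite label spaces and hot-deck imputation, we characterize all rules with this property (Proposition 1).

### 1.2 Problem setup

The curator holds i.i.d. records $(X_i,Y_i,Z_i,M_i)$, with features $X_i$, label $Y_i\in\mathbb R$, PI $Z_i$, and corruption indicator $M_i\in\{0,1\}$. The label is unavailable when $M_i=1$. We assume $(X,Y)\perp M\mid Z$. Given an arbitrary fixed imputer $\hat g$, the curator releases

$$
\bar Y=\begin{cases}Y,& M=0,\\ \hat g(X,Z)+e,& M=1,\end{cases}\tag{1}
$$

where $e$ is a fresh draw from the law of $Y-\hat g(X,Z)$ given $Z$. This is the version of UI analyzed by Feldman et al. (2025). It is realized by giving each corrupted record its own independent clean donor with the same PI. The choice $\hat g=0$ is the hot deck. We call a distribution together with an imputer a *UI model*.

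The analyst observes only the *file* $\{(X_i,\bar Y_i)\}_{i=1}^n$ and seeks a set with

$$
\mathbb P\big(Y^{\rm test}\in C(X^{\rm test})\big)\ge1-\alpha\quad\text{in every UI model.}\tag{2}
$$

Scores and predictors are fitted on separate data and treated as fixed.

## 2 Background and related work

### 2.1 Conformal prediction

Given a score $\mathcal S$, let $\bar S_i=\mathcal S(X_i,\bar Y_i)$ and

$$
\hat T(t)=\frac{1+\#\{i:\bar S_i>t\}}{n+1}.
$$

For a nonincreasing function $H$, write $q_H(a)=\inf\{t:H(t)\le a\}$, with $\inf\emptyset=\infty$. CP at level $a$ outputs $C^{\rm CP}_a(x)=\{y:\mathcal S(x,y)\le q_{\hat T}(a)\}$. Let $\bar Y^{\rm test}$ be the label that the curator would have released for the test record. Exchangeability gives

$$
\mathbb P\big(\bar Y^{\rm test}\notin C^{\rm CP}_a(X^{\rm test})\big)\le a.\tag{3}
$$

Our task is to pass from $\bar Y^{\rm test}$ to $Y^{\rm test}$.

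### 2.2 Conformal prediction with corrupted labels

Weighted CP (Tibshirani et al., 2019) and privileged CP (Feldman and Romano, 2024) need the corruption indicators and weights, which our analyst lacks. Einbinder et al. (2024) show that CP is valid when the noisy scores stochastically dominate the clean ones, and the validity theorem for UI builds on their analysis. The opening example violates this dominance. Total variation bounds (Barber et al., 2023) need no dominance, but their loss is of the order of the corruption rate and does not vanish with $\alpha$. Chen and Li (2026) use synthetic labels to improve conditional coverage and keep trusted labels for the final calibration. To our knowledge, no earlier method attains (2) with bounded sets.

### 2.3 Uncongeniality and decoupling

The separation of imputer and analyst is the *uncongeniality* problem of Meng (1994). Xie and Meng (2017) show, asymptotically and under regularity conditions, that doubling Rubin's variance estimate protects confidence intervals against it. Our padding plays a similar role for prediction sets.

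Our proofs compare a sum of dependent variables with a sum of independent copies. For i.i.d. vectors, Latała proved $\mathbb P(\|\xi\|>t)\le2\,\mathbb P(\|\xi+\xi'\|>2t/3)$ with optimal constants, as reported by Montgomery-Smith (1993). For real variables this is the case $\hat g=Y/2$, $M\equiv1$ of Theorem 2, which allows two summands with any joint law. Naor and Oleszkiewicz (2019) prove related sharp moment bounds. Lemma 3 uses the three-term identity familiar from decoupling (de la Peña and Montgomery-Smith, 1995) and a pair-counting argument in the style of Katona (1969).

## 3 Methods

We follow Feldman et al. (2025) in distinguishing two roles of the PI, and then turn to vector labels. All proofs are in Appendix A.

### 3.1 Case 1: when the PI explains only the corruption

Suppose that $Y\perp Z\mid X$, as when $Z$ records the expertise of a randomly assigned annotator. Let $p(y\mid x)$ be the conditional density of $Y$, and let $|C|$ denote length. The level sets $C_\lambda(x)=\{y:p(y\mid x)\ge\lambda\}$ are the smallest sets with their coverage (Sadinle et al., 2019). This efficiency also makes them valid under imputation.

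**Theorem 1.** *Suppose that $Y\perp Z\mid X$. For every imputer, every $\lambda>0$, and every $C$ with $\mathbb E|C(X)|<\infty$,*

$$
\mathbb P(Y\in C(X))\ge\mathbb P(\bar Y\in C(X))-\mathbb E\int_{C(X)\triangle C_\lambda(X)}|p(y\mid X)-\lambda|\,dy .
$$

*In particular, $C^{\rm CP}_\alpha$ with the score $-p(y\mid x)$ covers $Y^{\rm test}$ with probability at least $1-\alpha$. If $Z$ is a function of $X$ and $\mathbb P(M=1\mid Z)<1$, the same holds for the score $-\bar p(y\mid x)$, where $\bar p$ is the conditional density of the released label.*

Intuitively, borrowing a donor's residual is equivalent to lending the donor one's own prediction set, after a shift. This preserves the average length, so it cannot improve on an efficient set. The last statement allows the score to be learned from the file itself.

There is a converse. Let the label space be finite, and let $\Gamma$ map label distributions to label sets. Call $\Gamma$ *safe* if $C(x)=\Gamma(P_{Y\mid X=x})$ satisfies $\mathbb P(Y\in C(X))\ge\mathbb P(\bar Y\in C(X))$ in every hot-deck model with $Y\perp Z\mid X$.

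**Proposition 1.** *The rule $\Gamma$ is safe if and only if there is a real cost $h$ on its range such that, for every $P$, the set $\Gamma(P)$ maximizes $P(A)-h(A)$ over that range.*

### 3.2 Case 2: when the PI may explain the label

#### 3.2.1 Padded conformal prediction

From now on the UI model is arbitrary. For a set-valued function $C$, define

$$
D=\sup_x\operatorname{diam}C(x),\qquad C^+(x)=\{y:\operatorname{dist}(y,C(x))\le D\}.
$$

Thus $\hat f(x)\pm t$ becomes $\hat f(x)\pm3t$.

**Theorem 2.** *In every UI model and for every $C$,*

$$
\mathbb P(Y\notin C^+(X))\le2\,\mathbb P(\bar Y\notin C(X)).
$$

*Consequently, $(C^{\rm CP}_{\alpha/2})^+$ satisfies (2) for every score and every $n$.*

#### 3.2.2 Can the constants be improved?

The next result bounds all prediction sets, including those built from the true distribution.

**Theorem 3.**

1. *For $0<\alpha<\rho\le1$, there is a UI model with $\mathbb P(M=1)=\rho$ and $\mathbb P(\bar Y\notin[-1,1])\le\alpha$ in which, for every $\kappa>0$, every prediction set with miscoverage at most $\kappa\alpha$ has expected length at least $6(1-\kappa\sqrt{\alpha/\rho})$.*
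2. *For $\alpha\le1/2$, $\ell<\infty$ and $\eta>0$, there is a UI model with $\mathbb P(\bar Y\ne0)=\alpha$ in which every prediction set of expected length at most $\ell$ has miscoverage at least $(2-\eta)\alpha$.*

By the first part, no inflation factor below 3 yields miscoverage $O(\alpha)$. By the second, no finite padding improves on $2\alpha$. In the first model, $[-1,1]$ is a level set of the true conditional density, so the independence assumption of Theorem 1 cannot be dropped.

#### 3.2.3 Adapting the padding to the file

Tripling is needed for some files but not for all. Use the score $|y-\hat f(x)|$, and write

$$
T(t)=\mathbb P(|Y-\hat f(X)|>t),\qquad \bar T(t)=\mathbb P(|\bar Y-\hat f(X)|>t),\qquad t\in\mathbb R .
$$

In this subsection all models satisfy $\mathbb P(M=1)\le\rho$ for a known $\rho\in(0,1]$. The choice $\rho=1$ is always allowed. For a tail function $H$, define

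$$
r_\alpha(H)=\inf\Big\{s\ge u:\ H(s)\,\min\{\rho,\,H(s-2u)\}\le(\alpha/8)^2\Big\},\qquad u=q_H(\alpha/4).\tag{4}
$$

This radius lies between $q_H(\alpha/4)$ and $3q_H(\alpha/8)$.

**Theorem 4.**

1. *For every $n$, the interval $\hat f(X^{\rm test})\pm r_\alpha(\hat T)$ covers $Y^{\rm test}$ with probability at least $1-\alpha$.*
2. *Let $H$ be the tail function of any nonnegative random variable. For every $s<r_\alpha(H)$, there is a UI model with $\bar T\le H$ and $T(s)\ge\alpha/8$.*
3. *Let $Q$ be any radius that is nondecreasing in each of the $n$ scores and has coverage at least $1-\alpha/16$ in every model. If the scores are i.i.d. with tail $H$, then $Q\ge r_\alpha(H)$ with probability at least $1/2$.*

For common tails, the constant factor in $\alpha$ has no effect on the leading term of the radius.

**Corollary 1.** *Suppose that $\bar Y-\hat f(X)$ has density proportional to $\exp(-|y|^\gamma)$, with $\gamma>0$. Let $c_\gamma$ solve*

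$$
c^\gamma+(c-2)_+^\gamma=2 .
$$

1. *As $n\to\infty$, $r_\alpha(\hat T)\to r_\alpha(\bar T)$ almost surely. As $\alpha\to0$, $r_\alpha(\bar T)/q_{\bar T}(\alpha)\to c_\gamma$.*
2. *Let $\hat f=0$ and let $X$ be a fair bit independent of $\bar Y$. Let $Q$ be any radius computed from the file that has coverage at least $1-\alpha$ in every model. For each $\delta>0$, $\mathbb P\big(Q\le(c_\gamma-\delta)\,q_{\bar T}(\alpha)\big)\to0$ as $\alpha\to0$, uniformly over $n$ and $Q$.*

### 3.3 Labels imputed item by item

Now let $Y=(Y_1,\dots,Y_k)$. Item $j$ has its own PI $Z_j$, indicator $M_j$ and imputer $\hat g_j$, with $(X,Y)\perp M_j\mid Z_j$. Each item is completed by (1), using independent draws. We say that the PI is *shared* if $Z_1=\dots=Z_k=Z$ and $(X,Y)\perp(M_1,\dots,M_k)\mid Z$.

For a box $C=C_1\times\dots\times C_k$, let $C^+=C_1^+\times\dots\times C_k^+$. Theorem 2 and a union bound give a factor of $2k$, but much less is needed.

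**Theorem 5.** *Every box satisfies $\mathbb P(Y\notin C^+(X))\le\kappa\,\mathbb P(\bar Y\notin C(X))$, where*

1. *$\kappa=2$ if the PI is shared;*
2. *$\kappa=(3+\sqrt{k+1})/2$ in general.*

*Hence $(C^{\rm CP}_{\alpha/\kappa})^+$ has coverage at least $1-\alpha$ for any score whose sublevel sets are boxes.*

*Conversely, let $\kappa_-=(1+\sqrt k)^2/(1+2\sqrt k)$ and $\alpha\le1/\kappa_-$. For all $\ell<\infty$ and $\eta>0$, there is a model with $\mathbb P(\bar Y\ne0)=\alpha$ in which every box with sides of length at most $\ell$ has miscoverage at least $(\kappa_--\eta)\alpha$.*

Since $\kappa_->\sqrt k/2+3/4$, the two bounds for item-specific PI differ by less than 1 for every $k$.

## 4 Examples

The following values are computed from the formulas above. We ran no simulations.

| Tail of the released residual | Optimal inflation as $\alpha\to0$ |
|---|---|
| Gaussian, $\gamma=2$ | $\sqrt2$ |
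| Laplace, $\gamma=1$ | $2$ |
| $\gamma=1/2$ | $9/4$ |
| Limit $\gamma\to0$ | $1+\sqrt2$ |
| Worst case | $3$ |

For standard Gaussian residuals with $\alpha=0.1$ and $\rho=0.2$, the uncorrected radius is $1.64$. Theorem 2 certifies the radius $5.88$, and Theorem 4 certifies $3.36$.

To illustrate Proposition 1, consider the rule that adds the most likely labels until their mass reaches $0.9$. Suppose that a cell mixes the label distributions $(0.88,0.05,0.04,0.03)$ and $(0.9,0.1,0,0)$ equally. The rule covers true labels with probability $0.915$ and hot-deck labels with probability $0.94$. It is therefore unsafe even with oracle probabilities.

## 5 Discussion and impact statement

A completed file is enough to certify coverage of the true label, with no knowledge of the imputer. The cost can be large, but the lower bounds show that it is caused by the missing information. Theorem 5 also suggests a practice for curators, namely to match all items on the same PI.

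Our results have several limitations. Like the theorem of Feldman et al. (2025), they assume fresh residuals from the correct conditional law, so approximate matching and donor reuse are not covered. The constants in Theorem 4 are not optimized, and that theorem concerns intervals of constant width. The lower bounds use values of the PI at which nearly all labels are corrupted. A known bound $\mathbb P(M=1\mid Z)\le\pi_0<1$ would allow the analyst to run CP at level $(1-\pi_0)\alpha$ without padding.

## Appendix A Theoretical results

### A.1 Notation

Define the *cell* $V=(Z,M)$, and put $E=M\,(Y-\hat g(X,Z))$ and $G=Y-E$. Because $(X,Y)\perp M\mid Z$, equation (1) can be written as

$$
Y=G+E,\qquad\bar Y=G+E',
$$

where, given the record, $E'$ is drawn from the law of $E\mid V$. For vector labels we define $V_j,E_j,G_j,E_j'$ item by item. If the PI is shared, we may take $V_j=V=(Z,M_1,\dots,M_k)$ for all $j$.

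The test record is independent of the file. An inequality for fixed sets therefore applies conditionally on the file, and can then be averaged and combined with (3). This gives the finite-sample statements in Theorems 1, 2 and 5, so we prove only the inequalities for fixed sets.

### A.2 Efficient scores

**Proof of Theorem 1.** Condition on $Z=z$, and let $(X',Y')$ be an independent copy of $(X,Y)$. Define

$$
c=\mathbb P(Y\in C(X)),\qquad d=\mathbb P\big(\hat g(X,z)+Y'-\hat g(X',z)\in C(X)\big).
$$

With $\pi=\mathbb P(M=1\mid Z=z)$, the coverage of $\bar Y$ is $(1-\pi)c+\pi d$.

Exchanging the two copies gives $d=\mathbb P(Y\in\tilde C)$, where $\tilde C=C(X')+\hat g(X,z)-\hat g(X',z)$. Also $\mathbb E|\tilde C|=\mathbb E|C(X)|$. Given $(X,X')$, the label $Y$ has density $p(\cdot\mid X)$. Hence

$$
\begin{aligned}
d-\lambda\,\mathbb E|\tilde C|&\le\mathbb E\int(p(y\mid X)-\lambda)_+\,dy\\
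&=c-\lambda\,\mathbb E|C(X)|+\mathbb E\int_{C(X)\triangle C_\lambda(X)}|p(y\mid X)-\lambda|\,dy .
\end{aligned}\tag{5}
$$

The length terms cancel. Multiplying the resulting bound on $d-c$ by $\pi\le1$ and averaging over $z$ proves the inequality. With the score $-p$, CP returns either some $C_\lambda$ with $\lambda>0$, whose length is at most $1/\lambda$, or the whole line. This proves the second claim.

For the last claim, let $C$ be a level set of $\bar p$ at a positive level. Apply (5) to $(X,\bar Y)$ in place of $(X,Y)$, which is allowed because $Z$ is a function of $X$. The residuals $\bar Y-\hat g$ and $Y-\hat g$ have the same law given $z$, so $d$ is unchanged. We obtain $d\le(1-\pi)c+\pi d$. Since $\pi<1$, this gives $d\le c$. ∎

**Proof of Proposition 1.** Suppose that a cost exists, and write $P_x=P_{Y\mid X=x}$. With $X'$ as above,

$$
P_X(\Gamma(P_{X'}))-h(\Gamma(P_{X'}))\le P_X(\Gamma(P_X))-h(\Gamma(P_X)).
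$$

The costs cancel in expectation given $Z$, so $d\le c$.

Conversely, suppose that $\Gamma$ is safe. Take $Z$ constant, $M$ an independent fair bit, and $X$ uniform on two points with label laws $P$ and $P'$. Safety then reads

$$
P(\Gamma(P))+P'(\Gamma(P'))\ge P(\Gamma(P'))+P'(\Gamma(P)).
$$

We use the following theorem of Saks and Yu (2005). Let $\mathcal A$ be finite, let $\mathcal D\subseteq\mathbb R^{\mathcal A}$ be convex, and let $F:\mathcal D\to\mathcal A$ be onto. If $v_{F(v)}+v'_{F(v')}\ge v_{F(v')}+v'_{F(v)}$ for all $v,v'\in\mathcal D$, then there is $h:\mathcal A\to\mathbb R$ such that $F(v)$ maximizes $v_a-h(a)$ for every $v$. Apply it with $\mathcal A$ the range of $\Gamma$ and $v=(P(A))_{A\in\mathcal A}$.

If several laws $P$ give the same $v$, we choose one for each $v$, and choose them so that $F$ is onto if possible. To avoid this choice altogether, one can argue as follows. The cost exists exactly when $\sum_i\big[P_i(\Gamma(P_i))-P_i(\Gamma(P_{i+1}))\big]\ge0$ for every finite cycle $P_1,\dots,P_m,P_{m+1}=P_1$, by the usual shortest-path construction. Rewriting the sum as $\sum_i(P_i-P_{i-1})(\Gamma(P_i))$ shows that a cycle in which some $v$ repeats splits into two shorter cycles. For a cycle with distinct $v$'s, choose $F$ to agree with $\Gamma$ on the cycle, and apply the theorem to the range of $F$. ∎

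### A.3 Padding

Let $D_j=\sup_x\operatorname{diam}C_j(x)$. We may assume that each $D_j$ is finite, since otherwise $C_j^+$ is the whole line and item $j$ can be dropped.

Let $\mu_j$ be the law of $E_j$ given $V_j$. Let $I_j$ be a closed interval of length $D_j$ with the largest $\mu_j$-mass, and call that mass $1-q_j$. A maximizer exists by upper semicontinuity. We take the leftmost one, or $\{0\}$ if the maximum is zero. Both $I_j$ and $q_j$ are functions of $V_j$. Define

$$
K_j=\{E_j\notin I_j\},\qquad L_j=\{(C_j(X)-G_j)\cap I_j=\emptyset\},\qquad c_j=\mu_j(C_j(X)-G_j).
$$

**Lemma 1.**

1. *$\{Y\notin C^+(X)\}\subseteq B:=\bigcup_j(K_j\cup L_j)$.*
2. *$\mathbb P(K_j\mid V_j)=q_j$.*
3. *Given the record, $\bar Y\in C(X)$ has probability $\prod_jc_j$.*
4. *$c_j\le1-q_j$ always, and $c_j\le q_j$ on $L_j$.*

*Proof.* Off $K_j\cup L_j$, the interval $G_j+I_j$ contains both $Y_j$ and a point of $C_j(X)$, which gives the first claim. The second is the definition of $q_j$, and the third holds because the draws are independent. For the fourth, the set $C_j(X)-G_j$ lies in a closed interval of length $D_j$, and on $L_j$ it also lies in the complement of $I_j$. ∎

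**Proof of Theorem 2 and Theorem 5(1).** Theorem 2 is the case $k=1$. Condition on the common cell $V$, and let $c=\mathbb E\prod_jc_j$. We must show that $c\le1-\mathbb P(B)/2$. This is immediate whenever $c\le1/2$.

Order the items so that $q_1$ is the largest $q_j$. If $q_1\ge1/2$ then $c\le1/2$, so assume $q_1<1/2$. Put $q_0=\mathbb P(\bigcup_jL_j)$ and $v=\sum_{j\ge2}q_j$. On $L_j$,

$$
\prod_ic_i\le\frac{q_j}{1-q_j}\prod_i(1-q_i)\le q_1\prod_{i\ge2}(1-q_i).
$$

Since $\prod_{i\ge2}(1-q_i)\le e^{-v}\le1/(1+v)$,

$$
c\le\frac{(1-q_0)(1-q_1)+q_0q_1}{1+v}.
$$

The numerator equals $\frac12+\frac12(1-2q_0)(1-2q_1)$, so we may assume $q_0<1/2$. Then $s=q_0+q_1<1$, and the numerator is $1-s+2q_0q_1\le1-s+s^2/2\le1-s/2$.

If $s+v\ge1$, then $1+v\ge2-s$ and so $c\le1/2$. If $s+v<1$, then

$$
(1+v)\Big(1-\frac{s+v}2\Big)=1-\frac s2+\frac{v(1-s-v)}2\ge1-\frac s2 ,
$$

so $c\le1-(s+v)/2$. The union bound $\mathbb P(B)\le s+v$ completes the proof. ∎

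With item-specific PI there is no common cell to condition on. We instead prove a pointwise inequality whose correction terms have mean zero. Let $\kappa=(3+\sqrt{k+1})/2$ and $\theta(q)=(1-\kappa q)_+/(1-q)$, with $\theta(1)=0$.

**Lemma 2.** *Almost surely,*

$$
\mathbf 1_B\le\kappa\Big(1-\prod_jc_j\Big)+\sum_j\theta(q_j)\,(\mathbf 1_{K_j}-q_j).
$$

*Proof.* Put $\psi(q)=q\,\theta(q)$ and $\psi^*=1/(4(\kappa-1))$. Since $(\kappa-1)(\kappa-2)=k/4$, we have $\kappa=2+k\psi^*$. The inequality $1-\kappa q\le(1-q)(1-(\kappa-1)q)$ gives $\theta(q)\le(1-(\kappa-1)q)_+$. Hence $\psi(q)\le\min\{q,\psi^*\}$.

If $B$ occurs, choose $j$ such that $K_j\cup L_j$ occurs. Otherwise choose any $j$. Let

$$
a=\mathbf 1_B+\psi(q_j)-\theta(q_j)\mathbf 1_{K_j}.
$$

Clearly $a\le1+\psi^*$. We check that also $a\le\kappa(1-c_j)$, using Lemma 1(4).

- Off $B$, we have $a=\psi(q_j)\le q_j\le1-c_j$.
- On $K_j$, we have $a=1-(1-q_j)\theta(q_j)=\min\{1,\kappa q_j\}\le\kappa(1-c_j)$.
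- On $L_j\setminus K_j$, we have $a=1+\psi(q_j)$. If $q_j\ge1/2$ then $\psi(q_j)=0$, and otherwise $\psi(q_j)\le1-2q_j$. In both cases $a\le2\max\{q_j,1-q_j\}\le\kappa(1-c_j)$.

For the other items, let $P=\prod_{i\ne j}c_i$ and $\tau=\sum_{i\ne j}\psi(q_i)\le(k-1)\psi^*$. Then $P\le e^{-\tau}\le1/(1+\tau)$, so $\tau\le(1+\tau)(1-P)$. Therefore

$$
\begin{aligned}
a+\tau&\le Pa+(1-P)(a+1+\tau)\\
&\le P\kappa(1-c_j)+(1-P)(2+k\psi^*)=\kappa(1-c_jP).
\end{aligned}
$$

Adding the nonnegative terms $\theta(q_i)\mathbf 1_{K_i}$, $i\ne j$, to the right side gives the claim. ∎

**Proof of Theorem 5(2).** Take expectations in Lemma 2. The $j$th correction term has mean zero given $V_j$, and Lemma 1 identifies the remaining terms. ∎

### A.4 Validity of the adaptive radius

**Lemma 3.** *For $0\le u\le s$,*

$$
T(s)\le2\bar T(u)+2\sqrt{\bar T(s)\,\min\{\rho,\bar T(s-2u)\}}.
$$

*Proof.* Put $A=G-\hat f(X)$ and $w=s-2u$. Work conditionally on $V$, and denote the conditional tails by $T_V$ and $\bar T_V$. Let $(A',E')$ and $(A'',E'')$ be independent copies of $(A,E)$. We have

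$$
A+E=(A+E')+(A''+E)-(A''+E').
$$

The events $|A+E|>s$ and $|A''+E'|\le w$ are independent. Together they force $|A+E'|>u$ or $|A''+E|>u$. Hence

$$
T_V(s)\,(1-\bar T_V(w))\le2\bar T_V(u).\tag{6}
$$

Next, let $p_\pm=\mathbb P(\pm(A+E)>s\mid V)$. If both $A+E$ and $A'+E'$ exceed $s$, then so does one of $A+E'$ and $A'+E$. The same holds for the lower tail, so $p_+^2+p_-^2\le2\bar T_V(s)$. Thus $T_V(s)=p_++p_-\le2\sqrt{\bar T_V(s)}$.

Use this to bound the term $T_V(s)\bar T_V(w)$ in (6), together with $\bar T_V(w)\le\sqrt{\bar T_V(w)}$. On $M=1$ we obtain

$$
T_V(s)\le2\bar T_V(u)+2\sqrt{\bar T_V(s)\,M\,\bar T_V(w)}.
$$

This also holds on $M=0$, where $T_V(s)=\bar T_V(s)\le\bar T_V(u)$. Average over $V$, apply Cauchy–Schwarz, and use $\mathbb E[M\bar T_V(w)]\le\min\{\rho,\bar T(w)\}$. ∎

**Lemma 4.** *The variable $\Lambda=\sup_t\bar T(t)/\hat T(t)$ satisfies $\Lambda\ge1$ and $\mathbb E\Lambda\le2$.*

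*Proof.* The ratio equals 1 for $t<0$. Represent the scores by i.i.d. uniform variables, so that $\bar S_i>t$ if and only if $U_i<\bar T(t)$. Set $U_{(n+1)}=1$. If exactly $l-1$ scores exceed $t$, then $\bar T(t)\le U_{(l)}$. Hence $\Lambda\le\max_{l\le n+1}(n+1)U_{(l)}/l$.

Write $U_{(l)}=\Sigma_l/\Sigma_{n+1}$, where the $\Sigma_l$ are partial sums of i.i.d. standard exponentials. The ratios are independent of $\Sigma_{n+1}$, whose mean is $n+1$. Thus $\mathbb E\Lambda\le\mathbb E\max_l\Sigma_l/l$.

The sequence $\Sigma_l/l$ is a reverse martingale. Let $F=\{\max_l\Sigma_l/l>x\}$ and $p=\mathbb P(F)$. Doob's inequality gives

$$
xp\le\mathbb E[\Sigma_1\mathbf 1_F]\le\int_0^p\log(1/v)\,dv=p\,(1+\log(1/p)).
$$

So $p\le\min\{1,e^{1-x}\}$, and integrating over $x\ge0$ gives 2. ∎

**Proof of Theorem 4(1).** Let $u=q_{\hat T}(\alpha/4)$ and $s=r_\alpha(\hat T)$. If $s=\infty$, the interval always covers. Otherwise the inequality in (4) holds at $s$ by right-continuity. Lemma 3 and $\Lambda\ge1$ then give

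$$
T(s)\le2\bar T(u)+2\Lambda\,\alpha/8 .
$$

By (3), $\mathbb E\bar T(u)\le\alpha/4$. With Lemma 4, the miscoverage is at most $\alpha/2+\alpha/2$. ∎

**Proof of Corollary 1(1).** The function $\bar T$ is continuous, positive, and strictly decreasing on $[0,\infty)$. The first claim therefore follows from the Glivenko–Cantelli theorem.

Since $\log\bar T(t)\sim-t^\gamma$, both $q=q_{\bar T}(\alpha)$ and $u=q_{\bar T}(\alpha/4)$ are asymptotic to $(\log(1/\alpha))^{1/\gamma}$. For fixed $x>1$,

$$
\frac{\log\big[\bar T(xq)\min\{\rho,\bar T(xq-2u)\}\big]}{\log\alpha}\longrightarrow x^\gamma+(x-2)_+^\gamma ,
$$

while $\log\big((\alpha/8)^2\big)/\log\alpha\to2$. The limit is strictly increasing in $x$ and equals 2 at $c_\gamma>1$. ∎

### A.5 Lower bounds

All scalar lower bounds use one construction.

**Lemma 5.** *Let $(M,y_0,y_1)$ be a random triple with $y_0=y_1$ on $\{M=0\}$. Let $J,J'$ be independent Bernoulli$(p)$ variables, independent of the triple. There is a UI model with corruption indicator $M$ in which*

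$$
Y=y_J,\qquad\bar Y=(y_J+y_{J'})/2,
$$

*and $X$ is a fair bit independent of $(Y,\bar Y)$.*

*Proof.* Take an independent fair bit $W$. Set $X=J+W \bmod 2$ and $Z=(M,y_0,y_1,W)$. Then $Y$ is a function of $(X,Z)$, so we may take $\hat g=Y/2$. Given $Z$, the residual has the law of $y_{J'}/2$. The indicator $M$ is a function of $Z$, so $(X,Y)\perp M\mid Z$. Finally, $X$ is independent of $(M,y_0,y_1,J,J')$. ∎

We take $\hat f=0$ throughout. To have clean donors at every value of the PI, leave each corrupted label clean with an arbitrarily small probability. This preserves the law of $(X,Y)$ and, for fixed $n$, changes the law of the file arbitrarily little in total variation.

**Proof of Theorem 3.** For part 1, let $\xi$ be uniform on $[-3,3]$, let $M$ be an independent Bernoulli$(\rho)$ variable, and let $p=\sqrt{\alpha/\rho}$. Set $y_0=-\xi/3$, and set $y_1=\xi$ on $\{M=1\}$. Then $|\bar Y|\le1$ unless $M=J=J'=1$, which has probability $\rho p^2=\alpha$.

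The label is independent of $X$ and has density at least $\rho p/6$ on $[-3,3]$. A set $C$ with miscoverage at most $\kappa\alpha$ therefore satisfies

$$
\mathbb E\big|[-3,3]\setminus C\big|\le\frac{6\kappa\alpha}{\rho p}=6\kappa\sqrt{\alpha/\rho}.
$$

For part 2, let $\xi$ be uniform on $[0,L]$, let $M$ be an independent Bernoulli$(2\alpha)$ variable, and let $p=1/2$. Set $y_1=-y_0=M\xi$. Then $\mathbb P(\bar Y\ne0)=\alpha$. With probability $2\alpha$ the label is uniform on $[-L,L]$, independently of $X$. The miscoverage is thus at least $2\alpha(1-\ell/(2L))$, and we take $L$ large. ∎

**Proof of Theorem 4(2) and (3).** Put $b=\alpha/8$ and $u=q_H(2b)$. If $H(s)\ge b$, use a model without corruption whose score has tail $H$.

Otherwise $s\ge u$. Choose $s'\in(s,r_\alpha(H))$, and put

$$
m=\min\{\rho,H(s'-2u)\},\qquad w=(s'-2u)_+ .
$$

By (4), $mH(s')>b^2$. Since $H(s')<b$, this gives $m>b$. Apply Lemma 5 with $\mathbb P(M=1)=m$, $(y_0,y_1)=M\cdot(-w,s')$ and $p=b/m$. Then $T(s)\ge mp=b$.

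On $\{M=1\}$, the score $|\bar Y|$ equals $w$, $(s'-w)/2$ or $s'$ according as $J+J'$ is $0$, $1$ or $2$. The middle value is at most $u$. We check $\bar T\le H$ on each range.

- For $0\le t<w$: $\bar T(t)\le m\le H(w)\le H(t)$.
- For $w\le t<u$: $\bar T(t)\le2mp=2b<H(t)$.
- For $\max\{w,u\}\le t<s'$: $\bar T(t)=mp^2=b^2/m<H(s')\le H(t)$.
- For $t\ge s'$: $\bar T(t)=0$.

This proves part 2.

In this model the miscoverage of a radius $Q$ is at least $b\,\mathbb P(Q\le s)$. Coverage $1-\alpha/16$ therefore forces $\mathbb P(Q\le s)\le1/2$. Scores with tail $H$ are stochastically larger, so by monotonicity the same bound holds for them. Letting $s\uparrow r_\alpha(H)$ proves part 3. ∎

**Proof of Corollary 1(2).** Let $\varphi$ be the given density, and fix $\varepsilon>0$. Define

$$
\beta=\alpha^{1/(1+2\varepsilon)},\quad q=(\log(1/\beta))^{1/\gamma},\quad s=c_\gamma q,\quad w=(c_\gamma-2)_+\,q,\quad a=(c_\gamma-2)_+^\gamma .
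$$

Then $c_\gamma^\gamma=2-a$ and $a<1$. Apply Lemma 5 with $\mathbb P(M=1)=\beta^{a+\varepsilon}$ and $p=\beta^{1-a}$. On $\{M=1\}$, set $(y_0,y_1)=(\xi-w,\ \xi+s)$ with $\xi$ uniform on $[0,1]$.

The imputed labels contribute three uniform components of unit width to the law of $\bar Y$:

| Contained in | Height at most | $\varphi$ there is at least |
|---|---|---|
| $\lvert y\rvert\le w+1$ | $\beta^{a+\varepsilon}$ | $\beta^{a+o(1)}$ |
| $\lvert y\rvert\le q+1$ | $2\beta^{1+\varepsilon}$ | $\beta^{1+o(1)}$ |
| $\lvert y\rvert\le s+1$ | $\beta^{2-a+\varepsilon}$ | $\beta^{2-a+o(1)}$ |

For small $\alpha$, the sum of the components is at most $\varphi$, and $\mathbb P(M=1)\le\rho$. Give the clean labels the remaining mass of $\varphi$. The file then has exactly the prescribed law, while $T(s)\ge\beta^{1+\varepsilon}$.

Validity now forces $\mathbb P(Q\le s)\le\alpha/\beta^{1+\varepsilon}=\beta^\varepsilon\to0$. Since $s/q_{\bar T}(\alpha)\to c_\gamma(1+2\varepsilon)^{-1/\gamma}$, taking $\varepsilon$ small completes the proof. ∎

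**Proof of the converse in Theorem 5.** Let $r=1/(1+\sqrt k)$. The feature $X$ takes values in $\{0,*,1,\dots,k\}$, with $\mathbb P(X\ne0)=\kappa_-\alpha$. Given $X\ne0$, the values $*,1,\dots,k$ have probabilities proportional to $1-r,r,\dots,r$.

Let $\xi$ be independent of $X$ and uniform on $[0,L]$, and let $\mathbf e_j$ be the standard basis vectors. Set $Y=0$ if $X=0$, $Y=\xi\mathbf e_1$ if $X=*$, and $Y=\xi\mathbf e_j$ if $X=j$. For item $j$, use

$$
M_j=\mathbf 1\{X\in\{*,j\}\},\qquad Z_j=(M_j,\xi),\qquad\hat g_j=\xi\,\mathbf 1\{X=*,\ j=1\}.
$$

Given $Z_j=(1,\xi)$, the residual of item $j$ equals $\xi$ with probability $r$ and is zero otherwise. So $\bar Y\ne0$ has probability $r$ when $X=j$, and probability 1 when $X=*$. Hence

$$
\mathbb P(\bar Y\ne0)=\kappa_-\alpha\,\frac{1-r+kr^2}{1-r+kr}=\kappa_-\alpha\,\frac{1+2\sqrt k}{(1+\sqrt k)^2}=\alpha .
$$

Given any value $X\ne0$, one coordinate of $Y$ is uniform on $[0,L]$. A box with sides of length at most $\ell$ therefore has miscoverage at least $\kappa_-\alpha(1-\ell/L)$, and we take $L$ large. ∎
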